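# Federated Learning Aggregation: How Many Clients Does FedWorse Learn From?

Claude

*Autonomous unpublished manuscript*

## Abstract

FedWorse, FedWorse($k$) and FedSoftWorse favour the clients whose loss lies furthest above its own minimum. They were derived from a bound on the training loss that recommends them most strongly for IID data. We ask how many clients' worth of data the final model then contains, and we answer with exact constants for Gaussian mean estimation with $N$ clients and $d\to\infty$ parameters. Although FedWorse keeps one local model per round, it is as accurate as FedAvg while $N\ll\sqrt d$. Beyond this threshold it learns from only $\sqrt{d\ln(N/\sqrt d)}$ clients, and from $\ln N$ clients once $\ln N\gg d$. Its excess test loss is then $1/(n(\rho-1))$, where $n$ is the local sample size and $\rho$ is the weighting skew. We also determine the effect of selecting several clients, a critical temperature for FedSoftWorse, and the gain from subtracting the local minima.

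## 1 Introduction

Clients join a federation for a statistical reason. If $N$ of them hold samples from one distribution, pooling should divide the excess test loss by $N$. An aggregation strategy can converge quickly and still lose most of this gain, and a bound on the training loss does not measure how much is lost.

**Federated learning protocol.** We use the protocol of Ben Mansour et al. (2022). Client $i$ has an empirical loss $F_i$, with minimizer $w_i^\star$ and minimum $F_i^\star$. In each round the server broadcasts a model $w$, every client makes $E$ steps of mini-batch SGD, and the server averages the results with weights $\alpha_i$.

**Model aggregation.** For clients of equal size, FedAvg (McMahan et al., 2017) uses equal weights. Power-of-Choice (Cho et al., 2020) selects clients with large raw loss $F_i(w)$. Ben Mansour et al. use the centred loss $F_i(w)-F_i^\star$ instead. FedWorse selects its maximizer, FedWorse($k$) selects the $m=kN$ largest values, and FedSoftWorse applies a softmax. When the heterogeneity $\Gamma$ vanishes, a case they associate with IID data, FedWorse optimizes their bound. However, finite IID samples have $\Gamma>0$, so these strategies converge to different estimators.

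The underlying objectives are known: agnostic learning (Mohri et al., 2019), minimax regret (Agarwal and Zhang, 2022; Mo et al., 2024), superquantiles (Laguel et al., 2021) and tilted risk (Li et al., 2021). The work on minimax regret is the closest to ours. To our knowledge, its guarantees are at best of the order of a single group's error and show no gain from pooling. In our model FedWorse converges to the centre of the smallest ball containing the local optima, as in Bădoiu and Clarkson (2003). For $d=1$ this is the classical midrange (Gumbel, 1944). We know of no earlier determination of its error in growing dimension.

**Our contribution.** We compute the effective number of clients of these strategies. Theorem 1 locates the threshold at which they fall behind FedAvg and gives the crossover curve for a broad class of data. Theorem 2 treats Gaussian data beyond the threshold, with no upper limit on $N$. Proposition 1 shows that the Gaussian model is also the large-sample limit of smooth convex likelihood models.

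Theorem 1 uses the near-orthogonality of high-dimensional samples, as in Hall et al. (2005) and Hsu et al. (2021). Theorem 2 uses Gaussian min-max comparison (Gordon, 1988; Thrampoulidis et al., 2015). That tool does not apply directly, because a client's loss depends on the norm of its own row of the random matrix. Lemma 2 lets us remove this dependence.

## 2 Statistical analysis of aggregation algorithms

### 2.1 Framework of the analysis

Client $i\in\{1,\dots,N\}$ holds samples $W_{i1},\dots,W_{in}\in\mathbb R^d$. All samples are IID with mean $w^\circ$, and
$$F_i(w)=\frac1{2n}\sum_{j=1}^n\|w-W_{ij}\|^2 .$$
The excess test loss is $\mathcal R(w)=\frac12\|w-w^\circ\|^2$. The *score* of client $i$ is either *centred*, $f_i=F_i-F_i^\star$, or *raw*, $f_i=F_i$.

Let $\mathcal A_m$ be the set of probability vectors with entries at most $1/m$, and let $H(\alpha)=-\sum_i\alpha_i\ln\alpha_i$. At the broadcast model $w$, the server uses weights attaining
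$$\mathcal Q(w)=\max_{\alpha\in\mathcal A_m}\Big\{\sum_i\alpha_if_i(w)+TH(\alpha)\Big\}.\tag{1}$$
With centred scores, $(m,T)=(1,0)$ is FedWorse, $(kN,0)$ is FedWorse($k$), $(1,T)$ is FedSoftWorse at temperature $T$, and $m=N$ is FedAvg.

Let $\hat w$ be the minimizer of $\mathcal Q$. Set
$$X_i=\sqrt n\,(w_i^\star-w^\circ),\qquad D=\mathbb E\|X_i\|^2,\qquad \xi_i=2nf_i(w^\circ),\qquad \sigma^2=\operatorname{Var}\xi_i .$$
Averaging $M$ local optima gives an expected excess test loss of $D/(2nM)$. We therefore define the *effective number of clients*, together with a threshold:
$$N_{\rm eff}=\frac{D}{2n\,\mathcal R(\hat w)},\qquad N^\star=\frac{2D}{\sigma}.$$

**Remark 1.** The heterogeneity $\Gamma=\min_w\frac1N\sum_i(F_i(w)-F_i^\star)$ has mean $\frac D{2n}(1-\frac1N)$. This is $N-1$ times the expected excess test loss of FedAvg, so it cannot be neglected here.

### 2.2 Assumptions of the analysis

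Unless stated otherwise, $d\to\infty$ and $N,n,m,T$ may depend on $d$. We write $a\sim b$ when $a/b\to1$ in probability. Let $X$ be the matrix with rows $X_i$. Each theorem uses one of the following assumptions.

**Assumption 1 (High-dimensional data).** We have $N^\star\to\infty$, the law of $(\xi_i-\mathbb E\xi_i)/\sigma$ tends to $\mathcal N(0,1)$, and $\|XX^\top/D-I\|_{\rm op}\to0$ in probability.

**Assumption 2 (Gaussian data).** The samples have law $\mathcal N(w^\circ,I_d)$. If the scores are raw, then also $n\le d$.

Under Assumption 2, $\xi_i$ has law $\chi^2_\nu$, with $\nu=d$ for centred scores and $\nu=nd$ for raw scores. Hence $N^\star=d\sqrt{2/\nu}$.

**Remark 2.** Suppose the coordinates of the samples are IID with a fixed sub-Gaussian law of variance 1 and excess kurtosis $\kappa_4$, and let $n\ge2$. Centred scores then have $N^\star=2\sqrt{d/(2+\kappa_4/n)}$. Assumption 1 holds whenever $N=o(d)$, by Lyapunov's central limit theorem and the bound $\|XX^\top/d-I\|_{\rm op}=O_P(\sqrt{N/d})$ (Vershynin, 2018, Theorem 4.6.1).

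### 2.3 Preliminaries

All proofs are in Appendix A.

**Lemma 1.** Suppose the learning rates satisfy $\eta_t\in(0,1]$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. For every dataset, every $E$ and every initial model, the global model converges almost surely to $\hat w$.

Define $\Phi_\theta(z)=\max_{\alpha\in\mathcal A_m}\{\langle\alpha,z\rangle+\theta H(\alpha)\}$. In the variable $v=\sqrt n(w-w^\circ)$, the function $2n\mathcal Q$ becomes
$$Q(v)=\|v\|^2+\Phi_{2nT}(\xi-2Xv).\tag{2}$$
Its minimizer $\hat v$ satisfies $N_{\rm eff}=D/\|\hat v\|^2$.

In the next lemma, products and absolute values are taken coordinatewise.

**Lemma 2.** Let $\zeta,\Delta,c$ be vectors with more than $m$ coordinates, with $c_i\in[1-\delta,1]$ and $0\le\delta\le1$. Then
$$\Phi_\theta(\zeta-c\Delta)\le\Phi_\theta(\zeta-\Delta)+\delta\big(\Phi_\theta(\zeta)-\Phi_\theta(\zeta-|\Delta|)\big).$$

### 2.4 Main theorems and corollary

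**Theorem 1 (Crossover).** Let Assumption 1 hold and let $N/N^\star\to\lambda\in[0,\infty)$.

(i) If $\lambda=0$, then $N_{\rm eff}\sim N$ for every choice of $m$ and $T$.

(ii) If $\lambda>0$, suppose that $m/N\to k\in[0,1)$ and $2nT/\sigma\to\vartheta_0<\infty$. With $1/0=\infty$, define
$$B(z)=\operatorname*{arg\,max}_{0\le\beta\le1/k}\Big\{\beta z-\vartheta_0\beta\ln\beta-\frac{\beta^2}{2\lambda}\Big\}.$$
Let $Z$ be standard normal and let $t$ solve $\mathbb EB(Z-t)=1$. Then, in probability,
$$\frac{N_{\rm eff}}N\to\frac1{\mathbb E\,B(Z-t)^2}<1 .$$

For $N>N^\star$, define $\varrho>1$, a critical temperature $T_c$ and a critical selection size $m_c$ by
$$\varrho-1-\ln\varrho=\frac2\nu\ln\frac N{N^\star},\qquad T_c=\frac{\varrho}{n(\varrho-1)},\qquad m_c=d\Big(1-\frac1\varrho\Big).$$

**Theorem 2 (Saturation).** Let Assumption 2 hold, and let $N/N^\star\to\infty$ at any rate. Then $m_c\to\infty$. Suppose that $T/T_c\to\vartheta$.

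(i) If $\vartheta<1$ and $m_c/m\to y\in(0,\infty]$, then
$$N_{\rm eff}\sim\frac{d(\varrho-1)}{2\,\Upsilon},\qquad \Upsilon=\frac{\int_0^y\beta^{1-\vartheta}e^{-\beta}\,d\beta}{\int_0^y\beta^{-\vartheta}e^{-\beta}\,d\beta}.$$

(ii) If $1\le\vartheta<\infty$, $m=1$, the scores are centred and $\ln N=O(d)$, then $N_{\rm eff}/(d(\varrho-1))\to\infty$ in probability.

At its limit, FedWorse has weighting skew
$$\rho=\frac{\max_if_i(\hat w)}{\frac1N\sum_if_i(\hat w)}$$
in the sense of Ben Mansour et al. They use the skew to measure speed. It also determines the statistical error.

**Corollary 1.** For FedWorse on Gaussian data with $N/\sqrt d\to\infty$, we have $\rho-1\sim\varrho-1$ and
$$\mathcal R(\hat w)\sim\frac1{n(\rho-1)} .$$

The server can therefore estimate its excess test loss from the scores it already receives.

### 2.5 Consequences for other losses

**Proposition 1.** Let $F_i(w)=\frac1n\sum_j\mathcal L(w,W_{ij})$ with IID samples. Suppose that $\mathcal L$ is integrable, convex and $C^2$ in $w$, and that $\mathbb E\sup_w\|\nabla^2\mathcal L\|<\infty$. Suppose that at the population minimizer $w^\circ$, the expected Hessian and the covariance of the gradient are the same positive definite matrix. Use centred scores, fix $N,d,m$ and $nT$, and let $n\to\infty$. Then $2n$ times the excess test loss of the minimizer of (1) converges in law to $\|\hat v\|^2$ of the Gaussian model.

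Equality of the two matrices is the usual information identity. It holds, for example, for the log-likelihoods of well-specified linear and logistic regression.

## 3 Strategies

We now specialize the theorems to Gaussian data. Write $\Lambda=\ln(N/N^\star)$. We use $\varrho-1\sim2\sqrt{\Lambda/\nu}$ when $\Lambda\ll\nu$, and $\varrho\sim2\Lambda/\nu$ when $\Lambda\gg\nu$.

### 3.1 Pure strategies

**FedWorse.** Here $N^\star=\sqrt{2d}$, $B(z)=\lambda z_+$ and $\Upsilon=1$.

| Number of clients | $N_{\rm eff}\sim$ |
|---|---|
| $N\ll\sqrt d$ | $N$ |
| $N\sim\lambda\sqrt{2d}$ | $N\,(\mathbb E(Z-t)_+)^2/\mathbb E(Z-t)_+^2$, where $\mathbb E(Z-t)_+=1/\lambda$ |
| $N\gg\sqrt d$ and $\ln N\ll d$ | $\sqrt{d\ln(N/\sqrt d)}$ |
| $\ln N\asymp d$ | $d(\varrho-1)/2$ |
| $\ln N\gg d$ | $\ln N$ |

*Interpretation:* A selected client pulls the model towards itself and lowers its own score, so the selection rotates. Below $\sqrt d$ clients this effect outweighs the random differences between scores, and the clients are used almost equally. Above $\sqrt d$, only those with the most atypical samples are used. For $d=10^4$ and a million clients, the leading-order formula gives about 300.

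**FedWorse($k$).** For $T=0$ we have $\Upsilon=1-y/(e^y-1)$.

*Interpretation:* When $N\gg\sqrt d$ and $\ln N\ll d$, the critical size is $m_c\sim2\sqrt{d\Lambda}$. To leading order, selecting $m\ll m_c$ clients per round gives the same accuracy as selecting one.

**FedSoftWorse.** For $m=1$ we have $\Upsilon=1-\vartheta$. If $N\gg\sqrt d$, $\ln N\ll d$ and $T=O(T_c)$, the two parts of Theorem 2 give
$$\mathcal R(\hat w)=(T_c-T)_++o_P(T_c),\qquad T_c\sim\frac1{2n}\sqrt{\frac d\Lambda}.$$

*Interpretation:* The critical temperature equals the excess test loss of FedWorse. Below it, raising the temperature lowers the test loss by the same amount. The transition resembles freezing in the random energy model (Derrida, 1981), with $\ln(N/N^\star)$ in place of $\ln N$.

**Raw scores.** With raw scores and $(m,T)=(1,0)$, rule (1) is Power-of-Choice with every client a candidate, and $\hat w$ is the agnostic solution. The threshold drops to $N^\star=\sqrt{2d/n}$. For $n\le d$, $N\gg N^\star$ and $\ln N\ll nd$,
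$$N_{\rm eff}\sim\sqrt{\frac dn\,\ln\Big(N\sqrt{\frac nd}\Big)} .$$

*Interpretation:* Ben Mansour et al. identify FedWorse($k$) with Power-of-Choice, but the two differ statistically. Subtracting $F_i^\star$ multiplies the threshold by exactly $\sqrt n$. When both rules are saturated and $\ln N\ll d$, it multiplies $N_{\rm eff}$ by the same factor, apart from the change inside the logarithm.

### 3.2 Hybrid strategies

Lemma 1 holds from any initial model, so a hybrid with finitely many switches has the limit of its last phase. FedSoftWorse followed by FedAvg has $N_{\rm eff}\sim N$. The reverse order has the efficiency of FedSoftWorse.

## 4 Conclusion and discussion

**Contribution.** We have determined the statistical cost of favouring the worst clients on IID data. It is negligible below about $\sqrt d$ clients. Beyond that point, FedWorse gains only logarithmically from further clients.

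**Limitation.** The results are asymptotic and concern the limit of training. We report no experiments. Theorem 2 assumes isotropic Gaussian data, and it transfers to other losses only when $n\to\infty$ first. Above $T_c$ we show that saturation ends but do not give the order of $N_{\rm eff}$. Theorem 2 also leaves out $m\gg m_c$.

**Further work.** It would be useful to treat these remaining ranges, misspecified models beyond the threshold, and clients that can interpolate their own data.

## References

- A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.
- M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. *SODA*, 2003.
- A. Ben Mansour, G. Carenini, A. Duplessis, and D. Naccache. Federated learning aggregation: New robust algorithms with guarantees. arXiv:2205.10864, 2022.
- Y. J. Cho, J. Wang, and G. Joshi. Client selection in federated learning: Convergence analysis and power-of-choice selection strategies. arXiv:2010.01243, 2020.
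- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.
- E. J. Gumbel. Ranges and midranges. *Ann. Math. Statist.*, 1944.
- P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B*, 2005.
- N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Technical report, 1993.
- D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.
- Y. Laguel, K. Pillutla, J. Malick, and Z. Harchaoui. A superquantile approach to federated learning with heterogeneous devices. *CISS*, 2021.
- T. Li, A. Beirami, M. Sanjabi, and V. Smith. Tilted empirical risk minimization. *ICLR*, 2021.
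- H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- W. Mo, W. Tang, S. Xue, Y. Liu, and J. Zhu. Minimax regret learning for data with heterogeneous subgroups. Preprint, 2024.
- M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. *ICML*, 2019.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.
- D. M. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Complete proofs

We write "whp" for "with probability tending to one". Constants $c,C>0$ do not depend on $d$. We use three known results.

**(F1) Gaussian min-max theorem** (Thrampoulidis et al., 2015). Let a matrix $G$ and vectors $g,g'$ have independent standard normal entries. For compact sets $\mathcal U,\mathcal A$ and a continuous function $\Xi$, put
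$$\mathrm P=\min_{u\in\mathcal U}\max_{\alpha\in\mathcal A}\{\alpha^\top Gu+\Xi(u,\alpha)\},$$
$$\mathrm A=\min_{u\in\mathcal U}\max_{\alpha\in\mathcal A}\{\|u\|\langle g,\alpha\rangle+\|\alpha\|\langle g',u\rangle+\Xi(u,\alpha)\}.$$
Then $\mathbb P(\mathrm P<t)\le2\,\mathbb P(\mathrm A\le t)$. If both sets are convex and $\Xi$ is convex-concave, then also $\mathbb P(\mathrm P>t)\le2\,\mathbb P(\mathrm A\ge t)$.

**(F2) Convergence of convex functions** (Rockafellar, 1970, Theorems 10.8 and 25.7, applied along almost surely convergent subsequences). Suppose random convex functions on an open convex set converge pointwise in probability to a finite deterministic function. Then they converge locally uniformly in probability. Their gradients do too if all the functions and the limit are differentiable. Their infima converge if the limit has a unique minimizer.

**(F3) Concentration** (Vershynin, 2018, Theorem 3.1.1, Lemma 5.3.2 and Section 7.3). Let $V$ be either $\sqrt{\chi^2_d/d}$, or $\sqrt{\nu/d}$ times the norm of the first $d$ coordinates of a uniform unit vector in $\mathbb R^\nu$. Then $\mathbb P(|V-1|>t)\le2e^{-cdt^2}$. A standard Gaussian $p\times d$ matrix has norm at most $\sqrt d+\sqrt p+t$ and, if $p\le d$, smallest singular value at least $\sqrt d-\sqrt p-t$, with probability at least $1-2e^{-ct^2}$.

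### A.1 Proof of the preliminary lemmas

*Proof of Lemma 1.* Let $\gamma=1-\prod(1-\eta_t)$, with the product taken over one round. Client $i$ returns $(1-\gamma)w+\gamma\widetilde W_i$, where $\widetilde W_i$ is a convex combination of its mini-batch means and has conditional mean $w_i^\star$. The iterates therefore stay in the convex hull of the data and the initial model.

The mean step is $-\gamma\sum_i\alpha_i\nabla f_i(w)$, and this sum is a subgradient of the 1-strongly convex function $\mathcal Q$. Hence the next model $w^+$ satisfies
$$\mathbb E\big[\|w^+-\hat w\|^2\mid w\big]\le(1-2\gamma)\|w-\hat w\|^2+C'\gamma^2,$$
where $C'$ depends on the data and the initial model. Over the rounds, $\sum\gamma=\infty$ and $\sum\gamma^2<\infty$. By supermartingale convergence, almost surely $\|w-\hat w\|^2$ converges and $\sum\gamma\|w-\hat w\|^2<\infty$. The limit is therefore zero. $\square$

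*Proof of Lemma 2.* Dualizing the constraint $\sum\alpha_i=1$ gives
$$\Phi_\theta(z)=\min_t\Big\{t+\sum_i\phi(z_i-t)\Big\},\qquad\phi(p)=\max_{0\le a\le1/m}\{ap-\theta a\ln a\}.\tag{3}$$
The minimum is attained because there are more than $m$ coordinates. Since $\phi$ is convex,
$$\phi\big((p\vee p')-(t\vee t')\big)+\phi\big((p\wedge p')-(t\wedge t')\big)\le\phi(p-t)+\phi(p'-t').$$
Indeed, the arguments on the left lie between those on the right and have the same sum. Put $z=\zeta-\Delta$, and let $t,t'$ be minimizers in (3) for $z$ and $\zeta$. Summing over coordinates gives submodularity, as in Topkis (1978):
$$\Phi_\theta(z\vee\zeta)-\Phi_\theta(z)\le\Phi_\theta(\zeta)-\Phi_\theta(z\wedge\zeta).$$
Finally, $\zeta-c\Delta\le(1-\delta)z+\delta(z\vee\zeta)$ and $z\wedge\zeta\ge\zeta-|\Delta|$. The lemma follows because $\Phi_\theta$ is convex and nondecreasing. $\square$

### A.2 Proof of Theorem 1

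By the minimax theorem applied to (2), $\hat v=X^\top\hat\alpha$, where $\hat\alpha$ maximizes
$$\langle\alpha,\xi\rangle+2nTH(\alpha)-\|X^\top\alpha\|^2$$
over $\mathcal A_m$. Let $a$ be the maximizer when the last term is replaced by $D\|\alpha\|^2$. Adding the two optimality inequalities gives $\langle XX^\top\hat\alpha-Da,\hat\alpha-a\rangle\le0$. Hence
$$\|\hat\alpha-a\|\le\|XX^\top/D-I\|_{\rm op}\,\|\hat\alpha\|.$$
It follows that $\|\hat v\|^2\sim D\|a\|^2$. With $\beta=Na$, this reads $N/N_{\rm eff}\sim\|\beta\|^2/N$.

Put $Z_i=(\xi_i-\mathbb E\xi_i)/\sigma$ and $\lambda_d=N/N^\star$. The vector $\beta$ maximizes
$$\sum_i\Big(\beta_iZ_i-\frac{2nT}\sigma\beta_i\ln\beta_i-\frac{\beta_i^2}{2\lambda_d}\Big)\quad\text{subject to}\quad 0\le\beta_i\le\frac Nm,\quad\sum_i\beta_i=N.$$
By strong concavity the map $(Z_i)\mapsto\beta$ is $\lambda_d$-Lipschitz, and by symmetry it sends $0$ to $\mathbf 1$. So
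$$0\le\frac{\|\beta\|^2}N-1=\frac{\|\beta-\mathbf 1\|^2}N\le\frac{\lambda_d^2}N\sum_iZ_i^2=O_P(\lambda_d^2),$$
which proves (i).

For (ii), note that $N\to\infty$. The $Z_i$ have variance one and converge in law to a standard normal, so they can be coupled to IID standard normals with vanishing mean square error. By the Lipschitz property we may assume that they are exactly normal.

With a multiplier $t_d$ for the sum constraint, $\beta_i=B_d(Z_i-t_d)$, where $B_d$ is defined like $B$ with the parameters before the limit. The functions $B_d$ are nonnegative, nondecreasing and $\lambda_d$-Lipschitz, and they converge pointwise to $B$. For each fixed $t'$ and $j\in\{1,2\}$, Chebyshev's inequality and dominated convergence give
$$\frac1N\sum_iB_d(Z_i-t')^j\to\mathbb EB(Z-t')^j .$$
For $j=1$ the limit is continuous and strictly decreasing in $t'$, from $1/k$ to $0$. Thus $t_d\to t$ in probability. Monotonicity in $t'$ then gives $\|\beta\|^2/N\to\mathbb EB(Z-t)^2$. This exceeds 1 because $B(Z-t)$ has mean 1 and is not constant. $\square$

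### A.3 Proof of Theorem 2

**Step 1: the upper tail of the scores.** Let $f$ be the $\chi^2_\nu$ density and $\nu'=\nu-2$ its mode. For $x>1$ put
$$\tau=x\nu',\qquad h=\frac{2x}{x-1}>2,\qquad s=\frac dh .$$
Choose $x$ so that $Nhf(\tau)=s$. This is possible because $h^2f(\tau)$ decreases continuously from $\infty$ to $0$.

Let $I(x)=x-1-\ln x$. We have $f(\tau)=f(\nu')e^{-\nu'I(x)/2}$ and $f(\nu')\asymp\nu^{-1/2}$, so our choice of $x$ gives
$$\tfrac12\nu'I(x)+\ln(\nu'/h^2)=\Lambda+O(1).\tag{4}$$
Suppose $\nu'/h^2$ stayed bounded along a subsequence. Then $x\to1$ and $\frac12\nu'I(x)\sim\nu'/h^2$, which contradicts $\Lambda\to\infty$. So $\nu'/h^2\to\infty$, and $s\to\infty$ because $\nu\le d^2$.

Next, $I(x)\ge\frac12(1-1/x)^2=2/h^2$, so the logarithm in (4) is negligible and $I(x)\sim I(\varrho)$. As $I$ is convex and increasing on $[1,\infty)$ with $I(1)=0$, we obtain
$$x-1\sim\varrho-1,\qquad h\sim2nT_c,\qquad 2s\sim m_c .$$

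Put $\zeta_i=(\xi_i-\tau)/h$. Then $N$ times the density of $\zeta_i$ equals $s\,q$, where on its support
$$q(p)=\exp\Big(-p+\frac{\nu'}2\Big[\ln\Big(1+\frac{hp}\tau\Big)-\frac{hp}\tau\Big]\Big).$$
Since $\nu'h^2/\tau^2\le h^2/\nu'\to0$,
$$q(p)\le e^{-p}\ \text{ everywhere},\qquad q(p)\to e^{-p}\ \text{ locally uniformly}.\tag{5}$$
By Chebyshev's inequality, $\frac1s\sum_i\varphi(\zeta_i)\to\int\varphi(p)e^{-p}dp$ in probability whenever $\varphi$ and $\varphi^2$ are integrable against $e^{-p}$.

Set $\theta=2nT/h\to\vartheta$, $Y_i=X_i/\sqrt x$ and $v=\sqrt{h/x}\,u$. Then $(Q(v)-\tau)/h$ equals
$$\widetilde Q(u)=\frac{\|u\|^2}x+\Phi_\theta\Big(\zeta-\frac{2Yu}{\sqrt h}\Big).$$
Its minimizer $\hat u$ satisfies $N_{\rm eff}=d(x-1)/(2\|\hat u\|^2)$. We must show that $\|\hat u\|^2$ tends to $\Upsilon$ in case (i) and to $0$ in case (ii). Note that $0<\Upsilon\le1$. Passing to subsequences, we may assume $1/x\to\iota\in[0,1]$, so that $2/h\to1-\iota$.

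**Step 2: a Gaussian matrix independent of the scores.** In suitable orthonormal coordinates, $X_i$ consists of the first $d$ entries of a standard Gaussian vector in $\mathbb R^\nu$ whose squared norm is $\xi_i$. Hence
$$X_i=\sqrt{d\xi_i/\nu}\;V_iU_i,$$
where $\xi_i,V_i,U_i$ are independent, $U_i$ is a uniform unit vector, and $V_i$ is as in (F3). For centred scores $V_i=1$.

Take fresh independent variables $V_i'$ distributed as $\sqrt{\chi_d^2/d}$, and put $G_i=\sqrt d\,V_i'U_i$. The matrix $G$ is standard Gaussian and independent of $\xi$, and
$$Y_i=\omega_iG_i,\qquad\omega_i=\sqrt{\xi_i/(x\nu)}\;V_i/V_i' .$$

Let $K=s^{2/3}$, $\epsilon=s^{-1/8}$ and $J=\{i:\zeta_i\ge-K\}$. By (5), $\mathbb E|J|\le se^K$, and $\max_i\zeta_i\le2\ln s$ whp. Since $h/\tau\le2/s$ and $\nu\ge d\ge2s$, it follows that whp $\xi_i/(x\nu)=1+O(s^{-1/3})$ on $J$. Also $d\epsilon^2\ge s^{3/4}\gg K+\ln s$. So (F3) and a union bound give, whp,
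$$|\omega_i-1|\le\epsilon\quad\text{and}\quad\|Y_i\|\le2\sqrt d\qquad\text{for all }i\in J.\tag{6}$$

Steps 3 to 6 prove (i). In them, estimates involving $u$ are uniform over $\|u\|\le3$.

**Step 3: discarding the clients outside $J$.** Fix $\kappa\in(\vartheta,1)$, so that $\theta\le\kappa$ eventually. Fix $A\ge0$ with $e^A>2/y$, and let $S=\{i:\zeta_i\ge-A\}\subset J$. As $|S|/s\to e^A$ and $m/s\to2/y$, we have $|S|>m$ whp.

Write $\Phi^J$ for $\Phi_\theta$ restricted to the clients in $J$. By (5), Markov's inequality and $\max_i\zeta_i\le2\ln s$, whp
$$\Phi^J(\zeta)\le\kappa\ln\sum_ie^{\zeta_i/\kappa}\le C\ln s.\tag{7}$$

Let $z=\zeta-2Yu/\sqrt h$, and let $t$ be a minimizer in (3) for $\Phi^J(z)$. Some $i\in S$ has optimal weight below $1/m$. Its optimality condition gives $z_i-t\le\theta\le1$, so $t\ge-C\sqrt s$ by (6). We use this $t$ in (3) for all the clients. Since $\phi(p)\le e^{p/\kappa}$,
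$$0\le\Phi_\theta(z)-\Phi^J(z)\le e^{C\sqrt s}\sum_{i\notin J}\exp\Big(\frac{\zeta_i+6\sqrt s\,V_i}\kappa\Big).$$
Here we used $\|Y_i\|\le\sqrt d\,V_i$ for $i\notin J$. By (5) and (F3), the right side has expectation at most
$$s\,e^{C\sqrt s}\int_{-\infty}^{-K}e^{(1/\kappa-1)p}\,dp,$$
which tends to zero because $K\gg\sqrt s$. Thus replacing $\Phi_\theta$ by $\Phi^J$ changes $\widetilde Q$ by $o_P(1)$.

**Step 4: replacing $Y$ by $G$.** Define
$$P(u)=\frac{\|u\|^2}x+\Phi^J\Big(\zeta-\frac{2Gu}{\sqrt h}\Big).$$
Let $\Delta$ be $2Gu/\sqrt h$ or $2Yu/\sqrt h$. By (F3) and (6), the submatrices $G_S$ and $Y_S$ have norm $O(\sqrt d)$ whp, and $h|S|\asymp d$. Uniform weights on $S$ are admissible, so
$$\Phi^J(\zeta-|\Delta|)\ge-A-\|\Delta_S\|/\sqrt{|S|}\ge-C .$$
Apply Lemma 2 with $\delta=2\epsilon$. For the first choice of $\Delta$ take $c_i=\omega_i/(1+\epsilon)$, and for the second take $c_i=(1-\epsilon)/\omega_i$. By (7) the error is $O(\epsilon\ln s)=o(1)$. Together with Step 3, this gives
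$$\widetilde Q\Big(\frac u{1+\epsilon}\Big)\le P(u)+o_P(1),\qquad P\big((1-\epsilon)u\big)\le\widetilde Q(u)+o_P(1).\tag{8}$$

**Step 5: a separable problem.** Let $g$ be an independent standard Gaussian vector, and put $z^r=\zeta+2rg/\sqrt h$. For $r\in\mathbb R$ and $b>0$, with weights supported on $J$, define
$$\Psi(r,b)=\max_{\alpha\in\mathcal A_m}\big\{\langle\alpha,z^r\rangle+\theta H(\alpha)-bs\|\alpha\|^2\big\}-\theta\ln(2s).$$
Substituting $\alpha_i=\beta_i/(2s)$ and dualizing gives
$$\Psi(r,b)=\min_t\Big\{t+\frac1{2s}\sum_{i\in J}\psi_d(z_i^r-t)\Big\},\qquad\psi_d(p)=\max_{0\le\beta\le2s/m}\Big\{\beta p-\theta\beta\ln\beta-\frac{b\beta^2}2\Big\}.$$
The functions $\psi_d\ge0$ converge pointwise to the function $\psi$ with parameters $y$ and $\vartheta$. They are at most $e^{p/\kappa}$ for $p\le0$, and at most $1+p^2/(2b)$ for $p>0$. So $\psi_d$ and $\psi_d^2$ have a common majorant that is integrable against $e^{-p}$.

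By (5), the intensity of the points $(z_i^r)_{i\in J}$, divided by $s$, is at most $e^{-p+2r^2/h}$ and converges to $e^{-p+(1-\iota)r^2}$. The expression minimized over $t$ therefore has variance $O(1/s)$ and converges in probability to
$$t+\tfrac12e^{-t+(1-\iota)r^2}M(b),\qquad M(b)=\int\psi(p)e^{-p}\,dp .$$
For $0<\beta<y$, we have $\psi'(p)>\beta$ exactly when $p>b\beta+\vartheta(1+\ln\beta)$. Integration by parts and Fubini's theorem give
$$M(b)=\int\psi'(p)e^{-p}\,dp=e^{-\vartheta}\int_0^y\beta^{-\vartheta}e^{-b\beta}\,d\beta .$$
Minimizing over $t$ and using (F2),
$$\Psi(r,b)\to1+\ln(M(b)/2)+(1-\iota)r^2.\tag{9}$$

The function $\Psi$ is jointly convex. It is differentiable because its maximizer is unique. Let $a(r)$ be the maximizer at $b=1$, which is continuous in $r$, and let $\ell(r)=\sqrt s\,\|a(r)\|$. By (F2), the limit (9) is locally uniform, and uniformly for $0\le r\le3$,
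$$\ell(r)^2=-\partial_b\Psi(r,1)\to-M'(1)/M(1)=\Upsilon.\tag{10}$$

**Step 6: the comparison.** Conditionally on $\xi$, apply (F1) to the minimum of $P$ over a compact rotation-invariant set. In the auxiliary problem the best direction for $u$ is $-g'$. Writing $r=\|u\|$ and $\chi=\|g'\|/\sqrt d\to1$, that problem becomes the minimization of
$$\mathrm A(r)=\frac{r^2}x+\max_\alpha\big\{\langle\alpha,z^r\rangle+\theta H(\alpha)-2\chi r\sqrt s\,\|\alpha\|\big\}.$$
Choosing $\alpha=a(r)$ and using (9) and (10), we get, uniformly on $[0,3]$,
$$\begin{aligned}\mathrm A(r)&\ge\frac{r^2}x+\Psi(r,1)+\theta\ln(2s)+\ell(r)^2-2\chi r\ell(r)\\&=\Omega+(r-\sqrt\Upsilon)^2+o_P(1),\end{aligned}$$
where $\Omega=1+\ln(M(1)/2)+\theta\ln(2s)$ is deterministic.

The inequality is an equality when $\chi r=\ell(r)$. In that case the penalties $s\|\alpha\|^2$ and $2\chi r\sqrt s\|\alpha\|$ have the same gradient at $a(r)$, so $a(r)$ solves both concave problems. By (10) and the intermediate value theorem, such an $r$ exists whp, and it equals $\sqrt\Upsilon+o_P(1)$.

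The two halves of (F1) now give, for each fixed $\delta\in[0,1/2]$,
$$\min_{\|u\|\le2}P\le\Omega+o_P(1),\qquad\min_{\|u\|\le3,\ |\|u\|-\sqrt\Upsilon|\ge\delta}P\ge\Omega+\delta^2-o_P(1).$$
By (8), the minimum of $\widetilde Q$ over the ball of radius 3 is $\Omega+o_P(1)$. For $\delta>0$, every point of this ball with $|\|u\|-\sqrt\Upsilon|\ge2\delta$ has $\widetilde Q(u)\ge\Omega+\delta^2-o_P(1)$. So the minimizer over the ball has norm $\sqrt\Upsilon+o_P(1)$. It is interior whp, and then it equals $\hat u$ by convexity. This proves (i), together with
$$\widetilde Q(\hat u)=\Omega+o_P(1).\tag{11}$$

**Step 7: proof of (ii).** Now $x$ is bounded and $\Phi_\theta(z)=\theta\ln\sum_ie^{z_i/\theta}$. Fix $A\ge2$ and redefine $S=\{i:\zeta_i>A\}$. Put
$$\Sigma=\sum_{i\notin S}e^{\zeta_i/\theta},\qquad a_i=e^{\zeta_i/\theta}/\Sigma\quad(i\notin S).$$
Since $\int_{-\infty}^Ae^{p/\vartheta-p}dp=\infty$, applying (5) on larger and larger compact intervals shows that $\Sigma/s\to\infty$. Hence $s\max_ia_i\to0$ in probability.

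For $i\notin S$ we have $\|Y_i\|^2=\xi_i/x\le2d$. So $\bar y=\sum_{i\notin S}a_iY_i/\sqrt h$ satisfies $\mathbb E[\|\bar y\|^2\mid\xi]\le2s\max_ia_i\to0$. Dropping the clients of $S$ and using Jensen's inequality, we get for all $u$
$$\widetilde Q(u)\ge\theta\ln\Sigma+\|u\|^2/x-2\langle\bar y,u\rangle.\tag{12}$$

We have $|S|\le d/4$ whp, so by (F3) and (6) the smallest singular value of $Y_S$ is at least $\sqrt d/4$. Let $u_1$ be the least-norm solution of the equations $2\langle Y_i,u_1\rangle/\sqrt h=\zeta_i-A$ for $i\in S$. Then whp
$$\|u_1\|^2\le\frac4s\sum_{i\in S}(\zeta_i-A)^2\le9e^{-A}.$$
At $u_1$, the clients of $S$ contribute $|S|e^{A/\theta}=o_P(\Sigma)$ to the sum of exponentials.

Given $\xi$ and $u_1$, the directions $U_i$ with $i\notin S$ are independent and uniform, and $\mathbb Ee^{\langle U_i,p\rangle}\le e^{\|p\|^2/(2d)}$. Therefore
$$\sum_{i\notin S}a_i\exp\Big(-\frac{2\langle Y_i,u_1\rangle}{\theta\sqrt h}\Big)$$
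has conditional mean at most $e^{C\|u_1\|^2}$ and conditional variance $O(\max_ia_i)$. It follows that
$$\widetilde Q(u_1)\le\theta\ln\Sigma+Ce^{-A}+o_P(1),$$
with $C$ independent of $A$. Comparing with (12) gives $\|\hat u\|^2/x-2\|\bar y\|\|\hat u\|\le Ce^{-A}+o_P(1)$. As $x$ is bounded and $A$ is arbitrary, $\|\hat u\|\to0$ in probability. $\square$

### A.4 Proof of Corollary 1

Here $\nu=d$ and $\theta=0$, so $\Omega$ is constant. Step 1 gives $h=o(\sqrt d)$, and hence $d(x-1)\ge2d/h\gg\sqrt d$. By (11),
$$2n\max_if_i(\hat w)=\tau+O_P(h)=d+d(x-1)(1+o_P(1)).$$
With bars denoting averages over clients,
$$\frac{2n}N\sum_if_i(\hat w)=\bar\xi-\|\bar X\|^2+\|\hat v-\bar X\|^2=d+O_P\big(\sqrt{d/N}+d/N+h\big)=d+o_P(\sqrt d).$$
Thus $\rho-1\sim x-1\sim\varrho-1$. Theorem 2(i) with $\Upsilon=1$ gives $\mathcal R(\hat w)=d/(2nN_{\rm eff})\sim1/(n(\varrho-1))$. $\square$

### A.5 Proof of Proposition 1

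We follow the convexity argument of Hjort and Pollard (1993). Let $\mathsf H$ be the common matrix, and put
$$v=\sqrt n\,\mathsf H^{1/2}(w-w^\circ),\qquad X_i=-\sqrt n\,\mathsf H^{-1/2}\nabla F_i(w^\circ).$$
The $X_i$ converge jointly in law to independent standard Gaussian vectors. By the law of large numbers and dominated convergence, $\nabla^2F_i\to\mathsf H$ in probability, uniformly for bounded $v$. Hence, locally uniformly in $v$,
$$2n\big(F_i(w)-F_i(w^\circ)\big)=\|v\|^2-2\langle X_i,v\rangle+o_P(1).$$
By convexity, the minimum of the left side is attained whp and equals $-\|X_i\|^2+o_P(1)$. So $2nf_i(w)=\|v-X_i\|^2+o_P(1)$.

The map $\Phi_{2nT}$ is 1-Lipschitz for the supremum norm. The convex function $2n\mathcal Q$ is therefore locally uniformly within $o_P(1)$ of (2) with $\xi_i=\|X_i\|^2$. The function (2) is strongly convex, and its minimizer is a continuous function of $X$, hence tight. The minimizers of the two functions thus differ by $o_P(1)$.

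Finally, Taylor's formula shows that $2n$ times the excess test loss is $\|v\|^2+o(1)$ for bounded $v$. The continuous mapping theorem completes the proof. $\square$
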